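# A short duality proof of the basket liquidation theorem for CARA investors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the finite-horizon liquidation of a basket of shares in a Bachelier model with price impact. Trading costs are strictly convex, continuously differentiable and superlinear, and admissible strategies have bounded positions. A theorem of Schied and Schöneborn says that an investor with constant absolute risk aversion (CARA) has a unique optimal strategy, that this strategy is deterministic, and that the value function is a classical solution of a singular Hamilton-Jacobi-Bellman problem. We give a short, self-contained proof of all these assertions. We keep the change of measure of Schied, Schöneborn and Tehranchi, and derive everything else from one identity for a duality gap. The original restriction on the drift is not needed.

## 1 Introduction

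An investor who must close a large position by a deadline faces a trade-off. Fast trading is expensive because of its price impact, and slow trading leaves the position exposed to market risk. Almgren and Chriss [2] and Almgren [1] balanced these effects by mean-variance optimization over deterministic schedules.

Schied and Schöneborn [14] instead maximized expected CARA utility over adapted strategies. They proved that there is a unique optimizer, that it is deterministic, and that the value function is a classical solution of a Hamilton-Jacobi-Bellman (HJB) equation with singular initial condition. The probabilistic part of their proof is a verification argument with localization. Schied, Schöneborn and Tehranchi [15] later replaced it by a brief change of measure, which is the simplest argument we know for that part. For the contents of [15] we rely on the accounts in [6, 9].

The change of measure reduces the theorem to a variational problem, but it does not solve that problem. One must still show that a minimizer exists and that the minimal action is a $C^1$ solution of a Hamilton-Jacobi equation, although the cost function is only $C^1$ and obeys no upper growth bound. In [14] these facts are imported from Benton's theory [3, Chapter II], after passing to Lipschitz curves and checking six conditions on the Hamiltonian. Guéant [6] treats a single asset with possibly nonsmooth costs. He takes the Hamilton equations from general duality theory and obtains the Hamilton-Jacobi equation in the viscosity sense. Lazgham [9] proves existence for a wider class of utility functions by means of the Dunford-Pettis theorem and weak semicontinuity.

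Our contribution is a proof of the full theorem that needs none of these tools and no dynamic programming principle. We solve the dual problem first. It is unconstrained, and its nonquadratic term is evaluated only along continuous paths. The parallelogram law therefore produces a maximizer, and one differentiation turns the maximizer into a continuous optimal strategy. The two optimizers then give $C^1$ functions touching the minimal action from below and from above, and the differential equation can be read off. Apart from elementary analysis, we use only the completeness of $L^2$ and Novikov's criterion for a bounded integrand.

The individual devices are known. Duality for convex variational problems is due to Rockafellar [11, 12], and its use in Hamilton-Jacobi theory was developed by Rockafellar and Wolenski [13]. Closest to our approach are Guéant, Lasry and Pu [7, Section 3.2]. For zero drift and nonsingular covariance, they write down the dual liquidation problem, observe that its solutions yield the optimal strategy, and base a numerical method on this. Proving differentiability by touching functions goes back to Benveniste and Scheinkman [4]; for the two-sided version see Clausen and Strub [5]. Our argument for the continuity of the gradient is the usual one for convex functions, as in [10, Theorem 24.5]. The lower bound that we use for the initial condition appears, for an empty portfolio, in [9, Proposition 2.3]. We do not assume any of these results.

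## 2 Statement of main result

We use the model of [14]. Let $B$ be an $m$-dimensional Brownian motion with respect to a given filtration. Fix a drift $b\in\mathbb R^d$ and a possibly degenerate volatility matrix $\sigma\in\mathbb R^{d\times m}$, and put $\Sigma:=\sigma\sigma^\top$.

A strategy for liquidating the portfolio $x\in\mathbb R^d$ by time $T>0$ is a progressively measurable $\mathbb R^d$-valued selling rate $\xi$ with integrable paths and $\int_0^T\xi_t\,dt=x$. The position at time $t$ is
$$X^\xi_t:=x-\int_0^t\xi_s\,ds=\int_t^T\xi_s\,ds.$$
The class $\mathcal X(T,x)$ of *admissible* strategies consists of those for which $X^\xi$ is bounded in $(t,\omega)$, by a constant that may depend on $\xi$. Its deterministic members form the class $\mathcal X_{\det}(T,x)$. Strategies that agree $dt\otimes\mathbb P$-a.e. are identified.

As in [14, equation (3)], the revenues of $\xi$ are
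$$\mathcal R_T(\xi)=R+\int_0^T(X^\xi_t)^\top\sigma\,dB_t+\int_0^Tb^\top X^\xi_t\,dt-\int_0^Tf(\xi_t)\,dt.\tag{1}$$
The parameter $R\in\mathbb R$ collects the terms that do not depend on the strategy: initial cash, face value and the cost of linear permanent impact. The function $f$ is the cost of temporary impact.

**Assumption 2.1** *The function $f:\mathbb R^d\to\mathbb R$ is strictly convex and continuously differentiable, and $f(w)/|w|\to\infty$ as $|w|\to\infty$.*

In [14] it is also assumed that $f\ge0$ and $b\perp\ker\Sigma$. We need neither condition. Since $f$ is bounded below, (1) is well defined in $[-\infty,\infty)$.

Let $u(r)=-e^{-\alpha r}$ with $\alpha>0$, and define the value function
$$\bar v(T,x,R):=\sup_{\xi\in\mathcal X(T,x)}\mathbb E[u(\mathcal R_T(\xi))].\tag{2}$$
The associated HJB equation is
$$\bar v_T=\frac{x^\top\Sigma x}{2}\,\bar v_{RR}+b^\top x\,\bar v_R-\inf_{w\in\mathbb R^d}\big(w^\top\nabla_x\bar v+\bar v_Rf(w)\big),\tag{3}$$
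and the liquidation constraint corresponds to the initial condition
$$\lim_{T\downarrow0}\bar v(T,x,R)=\begin{cases}u(R)&\text{if }x=0,\\-\infty&\text{if }x\ne0.\end{cases}\tag{4}$$
The following statement contains the main result of [14], which is Theorem 2.2 there.

**Theorem 2.2** *Under Assumption 2.1, for all $T>0$, $x\in\mathbb R^d$ and $R\in\mathbb R$, exactly one strategy $\xi^*\in\mathcal X(T,x)$ attains the supremum in (2), and $\xi^*$ is deterministic. The function $\bar v$ is a classical solution of (3), (4). That is, $\bar v$ and $\bar v_R$ are $C^1$ on $(0,\infty)\times\mathbb R^d\times\mathbb R$, and (3), (4) hold pointwise.*

The proof also yields the characterization of $\xi^*$ in [14, Theorem 2.3]. Let
$$f^*(p):=\sup_{w\in\mathbb R^d}\big(p^\top w-f(w)\big).$$
Our momentum $p$ is the negative of the one in [14].

**Theorem 2.3** *Under Assumption 2.1, the optimal position $X=X^{\xi^*}$ is $C^1$ on $[0,T]$, and there is a $C^1$ function $p$ with $p_0=\nabla f(-\dot X_0)$ and*
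$$\dot X_t=-\nabla f^*(p_t),\qquad \dot p_t=b-\alpha\Sigma X_t.\tag{5}$$
*Conversely, if $\xi\in\mathcal X_{\det}(T,x)$ and $(X^\xi,p)$ solves (5) a.e. for an absolutely continuous $p$, then $\xi=\xi^*$.*

**Example 2.4 (Drift without volatility)** Take $d=1$, $\sigma=0$ and $f(w)=\lambda w^2$ with $\lambda>0$. For $b\neq0$ this case is excluded in [14]. By (5), $\xi^*=p/(2\lambda)$ is affine in time with slope $b/(2\lambda)$, so
$$\xi^*_t=\frac xT+\frac b{2\lambda}\Big(t-\frac T2\Big).$$

## 3 Proofs

We need the standard fact that $f^*$ is finite, convex and $C^1$, and that
$$f(w)+f^*(p)-p^\top w\ge0,\quad\text{with equality if and only if }w=\nabla f^*(p).\tag{6}$$
Indeed, by superlinearity and strict convexity, the supremum defining $f^*(p)$ is attained at a unique point $w(p)$, which is locally bounded in $p$. If $p_n\to p$, every limit point of $w(p_n)$ is a maximizer for $p$, so $w(\cdot)$ is continuous. The inequalities
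$$(p'-p)^\top w(p)\le f^*(p')-f^*(p)\le(p'-p)^\top w(p')$$
then give $\nabla f^*=w(\cdot)$.

Define the Lagrangian and the Hamiltonian by
$$L(q,w):=\frac\alpha2|\sigma^\top q|^2-b^\top q+f(w),\qquad H(q,p):=-\frac\alpha2|\sigma^\top q|^2+b^\top q+f^*(p),$$
and the action and its infimum by
$$A(\xi):=\int_0^TL(X^\xi_t,\xi_t)\,dt,\qquad S(T,x):=\inf_{\xi\in\mathcal X_{\det}(T,x)}A(\xi).$$
The dual variables are $y\in\mathbb R^d$ and $\eta\in L^2([0,T];\mathbb R^m)$. With them we associate the continuous path
$$p_t:=y+bt-\alpha\sigma\int_0^t\eta_s\,ds\tag{7}$$
and the real number
$$D_{T,x}(y,\eta):=x^\top y-\int_0^T\Big(f^*(p_t)+\frac\alpha2|\eta_t|^2\Big)\,dt.$$

**Lemma 3.1** *For all $\xi\in\mathcal X_{\det}(T,x)$ and all $(y,\eta)$, we have $A(\xi)\ge D_{T,x}(y,\eta)$. Equality holds if and only if*
$$\xi_t=\nabla f^*(p_t)\quad\text{and}\quad\eta_t=\sigma^\top X^\xi_t\qquad\text{for a.e. }t.\tag{8}$$

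**Proof:** Integration by parts gives
$$\int_0^Tp_t^\top\xi_t\,dt=x^\top y+\int_0^T(b-\alpha\sigma\eta_t)^\top X^\xi_t\,dt.$$
Therefore
$$A(\xi)-D_{T,x}(y,\eta)=\int_0^T\big(f(\xi_t)+f^*(p_t)-p_t^\top\xi_t\big)\,dt+\frac\alpha2\int_0^T|\sigma^\top X^\xi_t-\eta_t|^2\,dt,$$
where both sides may be $+\infty$. Now apply (6). $\square$

Next we show that the gap can be closed.

**Lemma 3.2** *For all $T>0$ and $x\in\mathbb R^d$, there are a pair $(y,\eta)$ and a continuous $\xi^*\in\mathcal X_{\det}(T,x)$ that satisfy (8). We have $S(T,x)=A(\xi^*)=D_{T,x}(y,\eta)$, and $\xi^*$ is the only minimizer of $A$ in $\mathcal X_{\det}(T,x)$. The pair $(X^{\xi^*},p)$ is a $C^1$ solution of (5).*

**Proof:** Write $D=D_{T,x}$. The constant strategies $(x+e)/T\in\mathcal X_{\det}(T,x+e)$ with $|e|\le1$ have actions bounded by some constant $C$. By Lemma 3.1,
$$D(y,\eta)+|y|=\max_{|e|\le1}D_{T,x+e}(y,\eta)\le C.$$
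Hence $M:=\sup D$ is finite, and there is a maximizing sequence $(y_n,\eta_n)$ for which $y_n$ converges. Evaluate $D$ at the midpoint of two of its terms. The convexity of $f^*$ and the parallelogram law give
$$M\ge\frac12D(y_n,\eta_n)+\frac12D(y_k,\eta_k)+\frac\alpha8\|\eta_n-\eta_k\|_{L^2}^2.$$
Thus $\eta_n$ converges in $L^2$. The corresponding paths (7) converge uniformly, so the limit $(y,\eta)$ maximizes $D$.

Let $p$ be the path (7) of this maximizer, and set $\xi^*_t:=\nabla f^*(p_t)$ and $X^*_t:=\int_t^T\xi^*_s\,ds$. For all $z\in\mathbb R^d$ and $\zeta\in L^2([0,T];\mathbb R^m)$, Fubini's theorem gives
$$0=\frac d{d\varepsilon}\Big|_{\varepsilon=0}D(y+\varepsilon z,\eta+\varepsilon\zeta)=(x-X^*_0)^\top z+\alpha\int_0^T(\sigma^\top X^*_t-\eta_t)^\top\zeta_t\,dt.$$
We may differentiate under the integral because $f^*$ is $C^1$ and its arguments stay in a compact set for $|\varepsilon|\le1$. It follows that $X^*_0=x$ and $\eta=\sigma^\top X^*$ a.e. So $\xi^*$ belongs to $\mathcal X_{\det}(T,x)$ and satisfies (8). Inserting $\eta=\sigma^\top X^*$ into (7) shows that $(X^*,p)$ is a $C^1$ solution of (5).

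By Lemma 3.1, every $\xi\in\mathcal X_{\det}(T,x)$ now satisfies $A(\xi)\ge D(y,\eta)=A(\xi^*)$, and equality forces $\xi=\nabla f^*(p)=\xi^*$ a.e. $\square$

The two optimizers also control $S$ near $(T,x)$.

**Lemma 3.3** *The function $S$ is $C^1$ on $(0,\infty)\times\mathbb R^d$ and satisfies*
$$S_T+H(x,\nabla_xS)=0.\tag{9}$$
*As $T\downarrow0$, we have $S(T,0)\to0$, and $S(T,x)\to+\infty$ for $x\ne0$.*

**Proof:** Fix $(T,x)$ and take $y,\eta,p,\xi^*$ and $X^*=X^{\xi^*}$ from Lemma 3.2. Since $X^*_T=0$, extending $\eta=\sigma^\top X^*$ by zero gives a continuous function on $[0,\infty)$. For all $\tau>0$ and $z\in\mathbb R^d$,
$$D_{\tau,z}(y,\eta)\le S(\tau,z)\le\tau\int_0^1L\Big(X^*_{sT}+(1-s)(z-x),\ \frac{T\xi^*_{sT}+z-x}\tau\Big)\,ds.\tag{10}$$
The lower bound is Lemma 3.1. The upper bound is the action of the position $t\mapsto X^*_{tT/\tau}+(1-t/\tau)(z-x)$, which moves from $z$ to $0$ during $[0,\tau]$.

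Both bounds are $C^1$ in $(\tau,z)$, because $\eta$ and $\xi^*$ are continuous and $L$ is $C^1$. At $(T,x)$ they are equal, so their difference has a minimum there and their gradients agree. Hence $S$ is differentiable at $(T,x)$, with the gradient of the lower bound:
$$\nabla_xS(T,x)=y=p_0,\qquad S_T(T,x)=-f^*(p_T)=-H(X^*_T,p_T).$$
By (5),
$$\frac d{dt}H(X^*_t,p_t)=\dot p_t^\top\dot X^*_t-(\dot X^*_t)^\top\dot p_t=0.$$
Thus $H(X^*_T,p_T)=H(x,p_0)$, which proves (9).

Since $(T,x)$ was arbitrary, $S$ is differentiable everywhere, and hence continuous. It is convex in $x$, as a maximum of the affine functions $x\mapsto D_{T,x}(y,\eta)$. So for $e\in\mathbb R^d$ and $\varepsilon>0$,
$$\limsup_{(\tau,z)\to(T,x)}e^\top\nabla_xS(\tau,z)\le\lim_{(\tau,z)\to(T,x)}\frac{S(\tau,z+\varepsilon e)-S(\tau,z)}\varepsilon=\frac{S(T,x+\varepsilon e)-S(T,x)}\varepsilon.$$
Letting $\varepsilon\downarrow0$ and using both $e$ and $-e$ shows that $\nabla_xS$ is continuous. By (9), so is $S_T$.

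Finally, for every $y\in\mathbb R^d$, Lemma 3.1 with $\eta=0$ gives
$$S(T,x)\ge x^\top y-\int_0^Tf^*(y+bt)\,dt\longrightarrow x^\top y\qquad\text{as }T\downarrow0.$$
For $x\ne0$ the limit can be made arbitrarily large. For $x=0$ it vanishes, and the zero strategy gives the matching bound $S(T,0)\le Tf(0)$. $\square$

**Proof of Theorem 2.2:** The first step is the change of measure of [15]. For $\xi\in\mathcal X(T,x)$ let
$$Z^\xi:=\exp\Big(-\alpha\int_0^T(X^\xi_t)^\top\sigma\,dB_t-\frac{\alpha^2}2\int_0^T|\sigma^\top X^\xi_t|^2\,dt\Big)>0.$$
The stochastic exponential of a Brownian integral with bounded progressively measurable integrand has expectation one, by Novikov's criterion [8, Corollary 3.5.13]. Thus $\mathbb E[Z^\xi]=1$. Almost every path of $\xi$ lies in $\mathcal X_{\det}(T,x)$, so $A(\xi)\ge S(T,x)$ a.s. By (1),
$$\mathbb E\big[e^{-\alpha\mathcal R_T(\xi)}\big]=e^{-\alpha R}\,\mathbb E\big[Z^\xi e^{\alpha A(\xi)}\big]\ge e^{-\alpha R+\alpha S(T,x)}.$$
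Equality holds if and only if $A(\xi)=S(T,x)$ a.s. By Lemma 3.2, this means that $\xi=\xi^*$ holds $dt\otimes\mathbb P$-a.e. Hence the deterministic strategy $\xi^*$ is the unique optimizer, and
$$\bar v(T,x,R)=u\big(R-S(T,x)\big).$$

Lemma 3.3 now gives the asserted regularity and the initial condition (4). Moreover, $\bar v_R>0$ and
$$\bar v_T=-S_T\,\bar v_R,\qquad\nabla_x\bar v=-\bar v_R\nabla_xS,\qquad\bar v_{RR}=-\alpha\bar v_R.$$
After division by $\bar v_R$, equation (3) therefore reads
$$-S_T=-\frac\alpha2x^\top\Sigma x+b^\top x+f^*(\nabla_xS),$$
which is (9). $\square$

**Proof of Theorem 2.3:** Lemma 3.2 provides the $C^1$ solution of (5). By (6), $\xi^*_0$ maximizes $w\mapsto p_0^\top w-f(w)$, so $p_0=\nabla f(\xi^*_0)$. Conversely, if $(X^\xi,p)$ solves (5) a.e., then (7) and (8) hold with $y=p_0$ and $\eta=\sigma^\top X^\xi$. By Lemma 3.1, $\xi$ minimizes $A$, and so $\xi=\xi^*$ by Lemma 3.2. $\square$
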